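\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{nota}{Notation}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Saturated and nearly saturated universally optimal plans orthogonal through the block factor}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\large\bf Abstract}

\medskip

A connected main effect plan with $v$ treatment degrees of freedom needs at least $v/(k-1)$ blocks of size $k$. Fix $k$ and a finite set of numbers of levels, and suppose that those numbers which divide $k$ are powers of a single prime. We prove that every experiment with these numbers of levels has a plan in $(1+o(1))v/(k-1)$ blocks, as $v\to\infty$, which is orthogonal through the block factor and universally optimal for each factor. The hypothesis holds for all numbers of levels when $k$ is a prime power. It holds for all $k$ when the experiment is symmetrical with a prime power number of levels.

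If $k$ and all the numbers of levels are prime powers, or if $k=2$, we obtain infinite series of such plans which are exactly saturated. These general plans are very large. We also give explicit series of moderate size for two-level factors in blocks of size five, and for three-level factors in blocks of sizes four and two.

\section{Introduction}

Optimal main effect plans in which the treatment factors need not be orthogonal to the blocks were constructed by Morgan and Uddin (1996), Mukerjee, Dey and Chatterjee (2002) and Das and Dey (2004). Bose and Bagchi (2007) reduced the number of blocks needed when the block size is two. The underlying condition was isolated in Bagchi (2007, 2010), and a plan satisfying it is called a plan orthogonal through the block factor (POTB). Further POTBs are given by Chen, Lin, Yang and Wang (2015) and Bagchi (2021). For optimal two-level plans in blocks of odd size, see Jacroux (2013), Jacroux and Kealy-Dichone (2015) and SahaRay and Dutta (2018).

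The economy of a plan with $n$ runs, $b$ blocks and $v$ treatment degrees of freedom is measured by its {\em saturation} $v/(n-b)$, which is at most one. The method of Bagchi (2007, Theorem 3.2), applied to a balanced incomplete block design with block size $k$, gives saturation below $1/(k-1)$. Bagchi and Bagchi (2020) obtained three series of POTBs.
\begin{itemize}
\item Their Theorem 4.5 places $7h$ two-level factors in $2h$ blocks of size five. The saturation is $7/8$, and the plans are stated to be E-optimal.
\item Their Theorem 4.7 gives universally optimal three-level plans in $2N$ blocks of size four and $N$ blocks of size two. The saturation is at most $3(N+1)/(7N)$.
\item Their Theorem 4.8 gives universally optimal plans with $s$-level factors and one $(s+1)$-level factor in blocks of size $(s+1)/2$, for prime powers $s\equiv3\pmod 4$. The saturation tends to $1/2$.
\end{itemize}
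Saturated universally optimal plans are classical in certain orthogonally blocked cases. For instance, when the block size and the number of levels are the same prime power, they come from generalized Hadamard matrices. We know of no earlier construction of universally optimal POTBs whose saturation approaches one for general block sizes and numbers of levels.

In this paper we give such a construction. Its only hypothesis is that the numbers of levels which divide the block size $k$ are powers of one prime. With $k$ and the set of numbers of levels fixed, the saturation tends to one as the number of factors grows [see Theorem \ref{main}]. In particular, this applies to the levels and block size of the third series above. The saturation can be made exactly one, for infinitely many numbers of factors, if $k$ and all the numbers of levels are prime powers, if $k=2$, or if all factors have two levels [see Theorem \ref{exact}].

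Section 2 contains notation and known results. In Section 3 we solve a relaxed problem in which minus signs are allowed, and show how signs can be removed. Sections 4.1 and 4.2 contain the two general theorems. In Section 4.3 we return to the first two series above [see Theorem \ref{explicit}]. We raise $7h$ to $8h$ without loss of precision. We place $160h$ two-level factors in $40h$ blocks of size five with universal optimality, which shows that the E-optimality stated for the first series fails for large $h$. Finally, we raise the number of three-level factors from at most $3(N+1)/2$ to $3N$ whenever a generalized Hadamard matrix of order $N$ over $\mathbb Z_3$ exists.

\section{Preliminaries}

We use the additive model with fixed block effects and uncorrelated errors of equal variance. All block sizes and all numbers of levels are at least two.

\begin{nota}
(a) A plan has $b$ blocks, of sizes $k_1,\dots,k_b$. Factor $A$ has $s_A$ levels, and $v=\sum_A(s_A-1)$. The experiment $(s_1\times\cdots\times s_r)^M$ has $M$ factors with $s_i$ levels for each $i$. The $s_i$ need not be distinct.

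(b) A prime denotes the transpose and a star the conjugate transpose. $J$ is an all-one matrix and $1_n$ is the all-one column of length $n$.

(c) $\tilde C=((\tilde C_{A_1A_2}))$ is the $v\times v$ information matrix of the orthonormal main effect contrasts, after the block effects have been eliminated. A plan is a POTB if $\tilde C_{A_1A_2}=0$ whenever $A_1\ne A_2$.

(d) The {\em cell} $f_{jA}$ is the map which sends each run of block $j$ to its level of $A$. Thus a plan is a matrix of cells, with one row for each block and one column for each factor. A cell with $k$ runs and $s$ levels is {\em equitable} if it takes each level $\lfloor k/s\rfloor$ or $\lceil k/s\rceil$ times.
\end{nota}

A cell with level frequencies $n_1,\dots,n_s$ contributes $k-\sum n_u^2/k$ to $\tr\tilde C_{AA}$. This is largest exactly when the cell is equitable. We denote the largest value by $\tau(k,s)$.

\begin{defi}
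A plan is {\em perfect} if all its cells are equitable and $\tilde C=\diag(c_AI_{s_A-1})$ for some numbers $c_A$.
\end{defi}

A perfect plan is a POTB with $c_A=\sum_j\tau(k_j,s_A)/(s_A-1)>0$. It remains perfect if factors are deleted. These are the usual sufficient conditions for optimality; see Mukerjee, Dey and Chatterjee (2002) and Theorem 3.2 of Bagchi and Bagchi (2020).

\begin{lem}\label{opt}
Among all plans for the same experiment with the same block sizes, a perfect plan is universally optimal for each factor. For all the main effect contrasts together it is A-, D- and E-optimal, and it is universally optimal if the experiment is symmetrical.
\end{lem}

\noindent{\bf Proof :} In any competing plan the information matrix for $A$ is at most $\tilde C_{AA}$, and $\tr\tilde C_{AA}\le(s_A-1)c_A$. A scalar information matrix of maximum trace is universally optimal (Kiefer, 1975). This gives both assertions on universal optimality. For convex non-increasing $\phi$, Jensen's inequality gives $\tr\phi(\tilde C)\ge\sum_A(s_A-1)\phi(c_A)$. Also, the least eigenvalue of $\tilde C$ is at most $\min_Ac_A$. A perfect plan attains both bounds. $\Box$

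\medskip

Label the runs of block $j$ by an abelian group $K_j$, and the levels of $A$ by an abelian group $S_A$. The letters $\psi$ and $\chi$ will always denote {\em non-trivial} characters of these groups, respectively. Let $Z$ be the matrix with entries
\begin{equation}\label{Z}
Z\big((j,\psi),(A,\chi)\big)=(k_js_A)^{-1/2}\sum_{x\in K_j}\psi(x)\chi(f_{jA}(x)).
\end{equation}
The normalized non-trivial characters of a group form an orthonormal basis of its contrasts. Hence $Z^*Z$ is obtained from $\tilde C$ by a unitary change of basis within each factor. In particular, $\tilde C=\diag(c_AI)$ if and only if $Z^*Z=\diag(c_AI)$. Counting the rows of $Z$, we see that a plan with non-singular $\tilde C$ satisfies
\begin{equation}\label{df}
v\le\sum_j(k_j-1).
\end{equation}
The plan is {\em saturated} if equality holds.

We shall use the following existence theorem for orthogonal designs. A second proof is in Ghaderpour (2015).

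\begin{theo}[Ghaderpour and Kharaghani, 2014]\label{OD}
Let $u_1,\dots,u_n$ be positive integers. For every sufficiently large integer $a$ there are $(0,\pm1)$-matrices $D_1,\dots,D_n$ of order $2^a\sum u_i$ such that each position is non-zero in exactly one of them, and
$$D_i'D_i=2^au_iI,\qquad D_i'D_j+D_j'D_i=0\quad(i\ne j).$$
\end{theo}

The case $n=1$, due to Seberry, says that $2^au$ is the order of a Hadamard matrix for all large $a$.

\section{Signed arrays versus plans}

In this section all blocks have size $k$, and their runs are labelled by one abelian group $K$. We write $S$ for a group of $s$ levels, and $T$ for an auxiliary abelian group of order $Q\ge1$. The purpose of $T$ is to supply a finite field when $K$ and $S$ do not.

\begin{defi}
A {\em pencil} is a family $\pi=(f_t)_{t\in T}$ of equitable cells $f_t:K\to S$. If $Q>1$, we also require that, for each level $u$, the number $|\{t:f_t(x)=u\}|$ is independent of $x$. If $Q=1$, a pencil is just an equitable cell.
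\end{defi}

The set of pencils is invariant under all permutations of $T$, of $K$ and of $S$.

\begin{lem}\label{pencil}
A pencil exists if $s\mid Q$. It also exists if $s\nmid k$ and $Q\ge ks$.
\end{lem}

\noindent{\bf Proof :} The group structures play no role, so let $t\in\mathbb Z_Q$ and $0\le x<k$. Divide the cycle $\mathbb Z_Q$ into $s$ arcs, one for each level, of lengths $\lfloor Q/s\rfloor$ or $\lceil Q/s\rceil$. Let $f_t(x)$ be the level whose arc contains $t+\lfloor xQ/k\rfloor$.

Suppose the arc of $u$ has length $\ell$. Then $|\{t:f_t(x)=u\}|=\ell$ for every $x$. For fixed $t$, the number of $x$ with $f_t(x)=u$ is the number of integers in a half-open interval of length $\ell k/Q$. It therefore suffices to show that $\lfloor k/s\rfloor\le\ell k/Q\le\lceil k/s\rceil$. If $s\mid Q$, then $\ell k/Q=k/s$. In the other case $|\ell k/Q-k/s|<k/Q\le1/s$, while $k/s$ is at distance at least $1/s$ from every integer. $\Box$

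\begin{nota}
(a) We identify a pencil $\pi$ with the formal sum of the elements $(t,x,f_t(x))$ in the group ring $\mathbb Z[T\times K\times S]$. The product of a pencil and a group element is a pencil. So is $\bar\pi$, the image of $\pi$ under inversion in the group.

(b) $\Theta$ is the set of non-trivial characters of $T$ if $Q>1$, and consists of the trivial character if $Q=1$. $\Omega$ is the set of characters $\omega=(\theta,\psi,\chi)$ with $\theta\in\Theta$. Thus
$$\omega(\pi)=\sum_{t,x}\theta(t)\psi(x)\chi(f_t(x)),\qquad\omega(\bar\pi)=\overline{\omega(\pi)}.$$
Characters are applied to matrices entry by entry. They respect Kronecker products.

(c) An {\em array} is a matrix $R$ whose columns are indexed by factors, the entries in column $A$ being pencils with level group $S_A$. In a {\em signed array} the entries are pencils or their negatives. In either case, $Z_\theta(R)$ is the matrix whose entry in row $(j,\psi)$ and column $(A,\chi)$ is $(ks_A)^{-1/2}\omega(R_{jA})$, where $\omega=(\theta,\psi,\chi)$.
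\end{nota}

\begin{defi}
An array or signed array $R$ with $b$ rows is {\em tight} if $v=b(k-1)$ and there are positive numbers $c_A$ such that $Z_\theta(R)^*Z_\theta(R)=\diag(c_AI_{s_A-1})$ for every $\theta\in\Theta$.
\end{defi}

For $Q=1$, a tight array is the same thing as a saturated perfect plan. Tightness is checked as follows. Let $R_1,R_2$ be sets of columns of $R$ with level groups $S_1,S_2$, and let $\chi_i$ be a non-trivial character of $S_i$. Apart from the constant $k^{-1}(|S_1||S_2|)^{-1/2}$, the corresponding submatrix of $Z_\theta(R)^*Z_\theta(R)$ is
\begin{equation}\label{gram}
\sum_\psi\omega_1(R_1)^*\omega_2(R_2),\qquad\omega_i=(\theta,\psi,\chi_i).
\end{equation}

The next two lemmas use the standard method of substituting matrices into an orthogonal design (Geramita and Seberry, 1979). Filling out monomial matrices by a Hadamard matrix is a device of Craigen (1995).

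\begin{lem}\label{W}
Suppose a pencil exists. Then there are a square signed array $W$ and a number $c>0$ such that $\omega(W)^*\omega(W)=cI$ for every $\omega\in\Omega$.
\end{lem}

\noindent{\bf Proof :} Let $\pi_1,\dots,\pi_n$ be all the pencils. Regard them for a moment as $(0,1)$-columns indexed by $T\times K\times S$. By permutation invariance, an entry of $\sum\pi_i\pi_i'$ depends only on which of the three coordinates of its row and column indices agree. So this matrix is a linear combination of Kronecker products of matrices $I$ and $J$. Since $J$ annihilates non-trivial characters, $c_0=\sum_i|\omega(\pi_i)|^2$ has the same value for all $\omega\in\Omega$.

An equitable cell is not constant, so $\sum_x\psi(x)\chi(f_0(x))\ne0$ for some $\psi,\chi$, where $f_0$ belongs to $\pi_1$. Hence $(\theta,\psi,\chi)(\pi_1)\ne0$ for some character $\theta$ of $T$. If $Q>1$, this $\theta$ is non-trivial, because $\sum_t\chi(f_t(x))$ does not depend on $x$. Thus $c_0>0$.

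Define matrices of order $2^n$ by
$$F_i=I_{2^{i-1}}\otimes\begin{bmatrix}0&\pi_i\\ \bar\pi_i&0\end{bmatrix}\otimes I_{2^{n-i}},\qquad1\le i\le n.$$
The matrices $\omega(F_i)$ are Hermitian, they commute, and $\omega(F_i)^2=|\omega(\pi_i)|^2I$. Let $H$ be a Hadamard matrix of order $2^n$. Every entry of $F_iH$ is $\pm\pi_i$ or $\pm\bar\pi_i$. Take $D_1,\dots,D_n$ from Theorem \ref{OD} with all $u_i=1$. Then $W=\sum_iD_i\otimes F_iH$ is a signed array, and
$$\omega(W)^*\omega(W)=\sum_{i,j}D_i'D_j\otimes H'\omega(F_i)\omega(F_j)H.$$
The terms $(i,j)$ and $(j,i)$ cancel for $i\ne j$. What remains is $2^{a+n}c_0I$. $\Box$

\begin{lem}\label{X}
Let $\Gamma$ be an abelian group of order $g\ge2$. For some $N$ there is an $N\times N(g-1)$ matrix $X_\Gamma$, whose entries are elements of $\Gamma$ with signs attached, such that
\begin{align}
\sum_{\gamma\ne1}\gamma(X_\Gamma)^*\gamma(X_\Gamma)&=N(g-1)I,\label{X1}\\
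\gamma_1(X_\Gamma')^*\gamma_2(X_\Gamma')&=N(g-1)\delta_{\gamma_1\gamma_2}I.\label{X2}
\end{align}
Here $\gamma,\gamma_1,\gamma_2$ are non-trivial characters of $\Gamma$.
\end{lem}

\noindent{\bf Proof :} Take $D_1,D_2$ from Theorem \ref{OD} with $(u_1,u_2)=(1,g-1)$. Write $N=gw$ for their order, so that $D_1'D_1=wI$ and $D_2'D_2=(g-1)wI$. Let $y_1$ be the row consisting of $g-1$ copies of the identity of $\Gamma$. Let $y_2$ be the row listing the other $g-1$ elements. By the orthogonality of characters,
$$\sum_{\gamma\ne1}\gamma(y_i)^*\gamma(y_j)=
\begin{cases}(g-1)J&\text{if }i=j=1,\\ gI-J&\text{if }i=j=2,\\ -J&\text{if }i\ne j.\end{cases}$$
Put $X_\Gamma=D_1\otimes y_1+D_2\otimes y_2$. The cross terms on the left of (\ref{X1}) cancel, leaving
$$wI\otimes(g-1)J+(g-1)wI\otimes(gI-J)=N(g-1)I.$$
Thus the matrices $\gamma(X_\Gamma)$, placed one below another, form a square matrix which is $\sqrt{N(g-1)}$ times a unitary matrix. The orthogonality of its rows, after complex conjugation, is (\ref{X2}). $\Box$

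\begin{theo}\label{signed}
If a pencil exists, then $W\otimes X_K\otimes X_S'$ is a tight signed array for a symmetrical experiment with $s$ levels.
\end{theo}

\noindent{\bf Proof :} The entries are signed pencils. The ratio of the number of columns to the number of rows is $(k-1)/(s-1)$, so $v=b(k-1)$. The sum (\ref{gram}) is
$$\sum_\psi\omega_1(W)^*\omega_2(W)\otimes\psi(X_K)^*\psi(X_K)\otimes\chi_1(X_S')^*\chi_2(X_S').$$
If $\chi_1\ne\chi_2$, it vanishes by (\ref{X2}). If $\chi_1=\chi_2$, the first and third factors are fixed positive multiples of $I$, and (\ref{X1}) applies to the second. $\Box$

\medskip

A minus sign has in general no meaning in a plan. We remove the signs by using the two possible signs of a quadratic Gauss sum. This is the idea by which de Launey and Dawson (1994) passed from Hadamard matrices to generalized Hadamard matrices; see also Sz\"oll\H{o}si (2014). We need it for an arbitrary pattern of signs and a fixed field of any characteristic.

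\begin{lem}\label{sign}
Let $\Gamma$ be the additive group of a field of order $q$, and let $((\epsilon_{ij}))$ be a $\pm1$ matrix. There are a power $z$ of $q$ and $z\times z$ matrices $\Lambda_{ij}$ with entries in $\Gamma$ which have the following property. For each non-trivial character $\gamma$ of $\Gamma$ there are unitary matrices $U_i,V_j$ such that
$$\gamma(\Lambda_{ij})=\epsilon_{ij}\sqrt z\,U_iV_j\quad\text{for all }i,j.$$
\end{lem}

\noindent{\bf Proof :} If the lemma holds for two sign matrices, Kronecker products prove it for their entrywise product. It also survives the repetition or deletion of rows and columns. Every sign matrix is an entrywise product of matrices with at most one entry $-1$. So it suffices to treat $\epsilon_{ij}=(-1)^{ij}$, where $i,j\in\{0,1\}$.

The map $t\mapsto t^2+t$ on the field is not injective, hence not surjective. We may therefore choose $\beta$ such that $t^2+t+\beta$ is irreducible. On $\Gamma^2$ consider the quadratic forms
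$$\phi_{ij}(\xi)=\xi_1\xi_2+i\xi_1^2+j\beta\xi_2^2.$$
If $ij=0$, the form is a product of two independent linear forms. The form $\phi_{11}$ is the norm of the quadratic extension, so it vanishes only at $0$ and takes each non-zero value $q+1$ times. Hence
$$\sum_\xi\gamma(\phi_{ij}(\xi))=(-1)^{ij}q.$$
The polar form of $\phi_{ij}$ has determinant $4ij\beta-1\ne0$. So, for $x,y\in\Gamma^2$, there is a unique $\eta\in\Gamma^2$ such that
$$\phi_{ij}(\xi)+(x-y)\cdot\xi=\phi_{ij}(\xi+\eta)-\phi_{ij}(\eta)\quad\text{for all }\xi.$$
Let $\Lambda_{ij}(x,y)$ be the field element $-\phi_{ij}(\eta)$, which does not depend on $\gamma$. Put
$$U_i(x,\xi)=q^{-1}\gamma(\xi_1\xi_2+i\xi_1^2+x\cdot\xi),\qquad
V_j(\xi,y)=q^{-1}\gamma(j\beta\xi_2^2-y\cdot\xi).$$
These matrices are unitary, and $U_iV_j=(-1)^{ij}q^{-1}\gamma(\Lambda_{ij})$. This is the assertion with $z=q^2$. $\Box$

\begin{nota}
Suppose $\Gamma$ is one of $T,K,S$ and is the additive group of a field. Let $R=((\epsilon_{ij}r_{ij}))$, where the $r_{ij}$ are all pencils or all group elements. We write $R^{[\Gamma]}$ for the partitioned matrix $((r_{ij}\Lambda_{ij}))$, which has no signs. If the restriction $\gamma$ of a character $\omega$ to $\Gamma$ is non-trivial, then
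\begin{equation}\label{remove}
\omega(R^{[\Gamma]})=\sqrt z\;U_\gamma\,(\omega(R)\otimes I_z)\,V_\gamma.
\end{equation}
The unitary matrices $U_\gamma=\diag(U_i)$ and $V_\gamma=\diag(V_j)$ depend on $\omega$ {\em only through} $\gamma$.
\end{nota}

A {\em generalized Hadamard matrix} (GH matrix) over $\Gamma$ is a matrix $H$ of some order $h$, with entries in $\Gamma$, such that $\gamma(H)^*\gamma(H)=hI$ for all $\gamma\ne1$. The multiplication table of a field is an example, and Kronecker products of GH matrices are GH matrices. Part (a) below is of the same kind as the theorem of de Launey and Dawson.

\begin{lem}\label{mix}
Let $\Gamma$ be the additive group of a finite field.

(a) For any positive integers $n_1,\dots,n_r$ there is an integer $z$ such that GH matrices over $\Gamma$ of orders $n_1z,\dots,n_rz$ exist.

(b) Suppose $\Gamma=T$, or $Q=1$ and $\Gamma=K$. Suppose that, for each $i\le r$, there is a tight array for a symmetrical experiment with $s_i$ levels. Then there is a tight array for $(s_1\times\cdots\times s_r)^M$ for infinitely many $M$.
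\end{lem}

\noindent{\bf Proof :} (a) Take Hadamard matrices of orders $2^an_i$, with a common $a$, and remove their signs. By (\ref{remove}) we get GH matrices of orders $2^an_iz_i$, where each $z_i$ is a power of $|\Gamma|$. Kronecker products with the multiplication table make the $z_i$ equal.

(b) In each term of (\ref{gram}), $\omega_1$ and $\omega_2$ restrict to the same non-trivial character of $\Gamma$. So the Kronecker product of a GH matrix and a tight array is tight. By (a), we may thus assume that the given arrays $R_i$ all have the same number $b$ of rows.

Take a GH matrix of order $z\sum(s_i-1)$ and partition it as $[H_1\;\cdots\;H_r]$, where $H_i$ has $z(s_i-1)$ columns. Consider
$$[H_1\otimes R_1\;\;\cdots\;\;H_r\otimes R_r].$$
It has $zb\sum(s_i-1)$ rows, and each of its $r$ parts has $M=zb(k-1)$ columns. The matrix $\gamma(H_i)^*\gamma(H_j)$ is zero for $i\ne j$ and a fixed multiple of $I$ for $i=j$. Hence the array is tight by (\ref{gram}). Further products with GH matrices give infinitely many $M$. $\Box$

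\section{Construction of universally optimal plans}

Every perfect plan constructed below has the optimality properties listed in Lemma \ref{opt}.

\subsection{Nearly saturated plans}

The following is our main result.

\begin{theo}\label{main}
Fix $k\ge2$ and a finite set $\mathcal S$ of integers greater than one. Suppose there is a prime $p$ such that every member of $\mathcal S$ which divides $k$ is a power of $p$. Consider experiments whose numbers of levels all lie in $\mathcal S$. The least number of blocks of size $k$ in a perfect plan for such an experiment is
$$(1+o(1))\,\frac{v}{k-1}\qquad\text{as }v\to\infty,$$
uniformly over these experiments.
\end{theo}

The proof needs one more matrix, which turns a tight array into a plan at a small cost in saturation.

\begin{lem}\label{B}
Let $T$ be the additive group of a field of order $Q$, let $n\ge2$, and put $L=(Q^n-1)/(Q-1)$. There is a matrix $B$ with entries in $T$, having $1-1/L$ times as many columns as rows, such that
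\begin{equation}\label{Beq}
\theta_1(B)^*\theta_2(B)=0\quad\text{for distinct }\theta_1,\theta_2\in\Theta,\qquad
\sum_{\theta\in\Theta}\theta(B)^*\theta(B)=cI
\end{equation}
for some $c>0$.
\end{lem}

\noindent{\bf Proof :} Put $q=Q^n$. Let $O$ be the $q\times L$ Rao--Hamming orthogonal array (see Hedayat, Sloane and Stufken, 1999). Its rows are indexed by $x\in T^n$, its columns by representatives $y$ of the one-dimensional subspaces, and its entries are $x\cdot y$. The columns of the matrices $\theta(O)$, $\theta\in\Theta$, are the non-trivial characters of $T^n$, each occurring once. Therefore
\begin{equation}\label{RH}
\theta_1(O)^*\theta_2(O)=q\delta_{\theta_1\theta_2}I_L,\qquad
\sum_{\theta\in\Theta}\theta(O')^*\theta(O')=qI_q-J.
\end{equation}
Write $O=[o\;\;O_1]$, where $o$ is a single column. By Lemma \ref{mix}(a) there are GH matrices $H$ and $\tilde H$ over $T$, of orders $h$ and $hL$ for some $h$. Let $H_1$ consist of $h(L-1)$ columns of $\tilde H$. Define
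$$\Phi_1=o\otimes H_1\otimes1_q',\qquad\Phi_2=O_1\otimes H\otimes O',$$
where the entries of $1_q'$ are read as the identity of the group ring. Both matrices have $qhL$ rows and $qh(L-1)$ columns. The first relation in (\ref{RH}), applied to the first Kronecker factors, gives
\begin{equation}\label{Phi}
\theta_1(\Phi_i)^*\theta_2(\Phi_j)=0\quad\text{unless }i=j\text{ and }\theta_1=\theta_2.
\end{equation}
Using (\ref{RH}) and $(Q-1)L=q-1$, we also get
\begin{align*}
\sum_\theta\theta(\Phi_1)^*\theta(\Phi_1)&=qh(q-1)\,I_{h(L-1)}\otimes J,\\
\sum_\theta\theta(\Phi_2)^*\theta(\Phi_2)&=qh\,I_{h(L-1)}\otimes(qI_q-J).
\end{align*}

Take $D_1,D_2$ from Theorem \ref{OD} with $(u_1,u_2)=(1,q-1)$. Apply Lemma \ref{sign}, with $\Gamma=T$, to the sign matrix $D_1+D_2$. For $l=1,2$, let $E_l$ have the submatrix $\Lambda_{ij}$ where $D_l$ has a non-zero entry, and zeros elsewhere. Then $\theta(E_l)=\sqrt z\,U_\theta(D_l\otimes I)V_\theta$. With $w=2^az$, it follows that
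$$\theta(E_1)^*\theta(E_1)=wI,\qquad\theta(E_2)^*\theta(E_2)=(q-1)wI.$$
The supports of $E_1$ and $E_2$ are complementary, so every entry of
$$B=E_1\otimes\Phi_1+E_2\otimes\Phi_2$$
is an element of $T$. The first part of (\ref{Beq}) follows from (\ref{Phi}). In the second part the cross terms vanish by (\ref{Phi}), and the sum is
$$wqh(q-1)\,I\otimes\big(J+(qI_q-J)\big)=wq^2h(q-1)I.\qquad\Box$$

\noindent{\bf Proof of Theorem \ref{main} :} The lower bound is (\ref{df}). For the upper bound fix $0<\varepsilon<1$. Let $T$ be the additive group of a field whose order $Q$ is a power of $p$ and is at least $k\max\mathcal S$. By Lemma \ref{pencil}, pencils exist for every $s\in\mathcal S$.

{\em Step 1 : a tight array.} Fix a list $s_1,\dots,s_r$ of members of $\mathcal S$, and put $v_0=\sum(s_i-1)$. Theorem \ref{signed} gives a tight signed array for each $s_i$. Remove its signs with $\Gamma=T$. For fixed $\theta$, the unitary matrices in (\ref{remove}) do not depend on $\psi$ or $\chi$. Each sum (\ref{gram}) was zero or a fixed scalar matrix, and so it remains. Thus the new array is tight. By Lemma \ref{mix}(b) there is a tight array $R$ for $(s_1\times\cdots\times s_r)^{M_0}$, for some $M_0$. Write $\Delta=Z_\theta(R)^*Z_\theta(R)$.

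{\em Step 2 : a plan.} Take $B$ from Lemma \ref{B} with $1/L\le\varepsilon$. In the array $R\otimes B$, replace every pencil $\pi=(f_t)$ by its member $f_0$. The result is a plan with equitable cells and saturation $1-1/L$. By Fourier inversion on $T$,
$$\sum_x\psi(x)\chi(f_0(x))=\frac1Q\sum_{\theta\in\Theta}(\theta,\psi,\chi)(\pi).$$
The trivial character of $T$ is omitted because its term vanishes, by the definition of a pencil. So, up to the order of rows and columns, the matrix (\ref{Z}) of the plan is
$$Z=\frac1Q\sum_{\theta\in\Theta}Z_\theta(R)\otimes\theta(B).$$
Now (\ref{Beq}) gives $Z^*Z=cQ^{-2}\,\Delta\otimes I$. Hence the plan is perfect.

{\em Step 3 : all large $M$.} The conclusions of Lemma \ref{B} persist when $B$ is replaced by its Kronecker product with a GH matrix over $T$. There is a GH matrix of order $Q$. By Lemma \ref{mix}(a) there is also one whose order $h$ has a prime divisor other than $p$. Since $\log h/\log Q$ is irrational, the ratio of consecutive members of $\{Q^ih^j:i,j\ge0\}$ tends to one. After deleting surplus factors, we get for every sufficiently large $M$ a perfect plan for $(s_1\times\cdots\times s_r)^M$ with at most
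\begin{equation}\label{count}
\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{Mv_0}{k-1}
\end{equation}
blocks.

{\em Step 4 : all experiments.} Let an experiment have $m_s$ factors with $s$ levels, $s\in\mathcal S$. Put $M=\lceil\varepsilon v\rceil$, and use the list in which $s$ occurs $\lceil m_s/M\rceil$ times. These multiplicities are at most $1+1/\varepsilon$, so only finitely many lists arise. Hence Step 3 applies once $v$ exceeds a bound depending only on $k,\mathcal S$ and $\varepsilon$. The resulting plan has at least $m_s$ factors with $s$ levels for each $s$, and we delete the surplus. Finally,
$$Mv_0\le v+\lceil\varepsilon v\rceil\sum_{s\in\mathcal S}(s-1).$$
Since $\varepsilon$ is arbitrary, the theorem follows from (\ref{count}). $\Box$

\medskip

\noindent{\bf Remark 4.1 :} The hypothesis of Theorem \ref{main} holds for every $\mathcal S$ if $k$ is a prime power. It holds for every $k$ if $\mathcal S$ consists of one prime power. It also holds whenever no member of $\mathcal S$ divides $k$. An example is $\mathcal S=\{s,s+1\}$ and $k=(s+1)/2$, for any odd $s\ge3$.

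\subsection{Saturated plans}

When $K$ and $S$ are themselves fields, the auxiliary group is not needed and nothing is lost.

\begin{theo}\label{exact}
(a) Suppose that $k,s_1,\dots,s_r$ are prime powers, not necessarily of the same prime, or that $k=2$ and the $s_i$ are arbitrary. Then, for infinitely many $M$, there is a saturated perfect plan for $(s_1\times\cdots\times s_r)^M$ in blocks of size $k$.

(b) Let $s$ be a prime power and let $k\ge2$ be arbitrary. There is a constant $e=e(s,k)$ such that, for infinitely many $m$, the $s^m$ experiment has a perfect plan in $b$ blocks of size $k$ with $b(k-1)-m(s-1)=e$. For $s=2$ one may take $e=0$.
\end{theo}

\noindent{\bf Proof :} Take $Q=1$. Whenever $k$ or $s$ is a prime power, take the corresponding group to be the additive group of a field.

If $k=2$ or $s=2$, let $g$ be the non-identity element of a group of order two among $K$ and $S$. Then $\omega(g)=-1$ for every $\omega\in\Omega$. So we may replace each entry $-\pi$ of the signed array of Theorem \ref{signed} by $g\pi$. This gives a saturated perfect plan.

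Now let $s$ be any prime power, and put $R=(W\otimes X_K)^{[S]}$. This array has $b_0$ rows and $b_0(k-1)$ columns, for some $b_0$. The unitary matrices in (\ref{remove}) depend only on $\chi$. Hence Lemma \ref{W} and (\ref{X1}) give
\begin{equation}\label{R}
\sum_\psi\omega(R)^*\omega(R)=c_1I\quad\text{for every }\chi,
\end{equation}
where $c_1>0$ is independent of $\chi$. Suppose $Y$ is a matrix with entries in $K\times S$ such that, for a constant $c_2>0$,
\begin{equation}\label{Y}
(\psi,\chi_1)(Y)^*\,(\psi,\chi_2)(Y)=c_2\delta_{\chi_1\chi_2}I\quad\text{for all }\psi,\chi_1,\chi_2.
\end{equation}
By (\ref{gram}), (\ref{R}) and (\ref{Y}), $R\otimes Y$ is then a perfect plan.

(a) If $k$ is also a prime power, take $Y=(X_S')^{[K]}$. This time the unitary matrices in (\ref{remove}) depend only on $\psi$, so (\ref{X2}) implies (\ref{Y}). As $Y$ has $s-1$ times as many rows as columns, the plan is saturated. Under either hypothesis of (a) we now have a saturated perfect plan for each $s_i$ separately. Lemma \ref{mix}(b), with $\Gamma=K$, completes the proof.

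(b) Take for $Y$ the Rao--Hamming array over $S$ with $s^n$ rows. It satisfies (\ref{Y}), as in (\ref{RH}). The plan has $b=b_0s^n$ and $m(s-1)=b_0(k-1)(s^n-1)$. So $e=b_0(k-1)$ for every $n$. For $s=2$, use instead the saturated plan found above and its Kronecker products with GH matrices over $S$. $\Box$

\subsection{Explicit plans for two- and three-level factors}

We now consider the block sizes of Theorems 4.5 and 4.7 of Bagchi and Bagchi (2020). The recursive step is the Kronecker sum used in that paper, with a GH matrix as the generating array.

\begin{theo}\label{explicit}
Let $h\ge1$ be the order of a Hadamard matrix. Let $N$ be the order of a GH matrix over $\mathbb Z_3$, for instance a power of $3$.

(a) There is a saturated POTB for a $2^{8h}$ experiment in $2h$ blocks of size five, with $\tilde C=4hI$.

(b) There is a saturated perfect plan for a $2^{160h}$ experiment in $40h$ blocks of size five, with $\tilde C=96hI$.

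(c) There is a perfect plan for a $3^{3N}$ experiment in $2N$ blocks of size four and $N$ blocks of size two. No perfect three-level plan with these block sizes has more factors.
\end{theo}

\noindent{\bf Proof :} Suppose a symmetrical plan $\mathcal P$ has $\tilde C=cI$. Let $Z^\chi$ consist of the columns of (\ref{Z}) which belong to $\chi$. If $H$ is a GH matrix of order $n$ over the group of levels, the corresponding columns for the plan $H\otimes\mathcal P$ are $\chi(H)\otimes Z^\chi$. So the new plan has $\tilde C=ncI$. It therefore suffices to give an initial plan in each case.

(a) Let $e_1,\dots,e_5$ be the unit vectors of $\mathbb R^5$. Let $G_1$ and $G_2$ be the $5\times4$ matrices with $i$th columns $e_i$ and $e_i+e_5$, respectively. With $P=I-J/5$ we have
$$G_1'PG_1=I-J/5,\qquad G_2'PG_2=I+J/5,\qquad G_1'PG_2=G_2'PG_1=I-2J/5.$$
Take the rows of $[G_1\;\;G_2]$ as the runs of one block, and the rows of $[G_2\;\;J-G_1]$ as the runs of the other. Since $P(J-G_1)=-PG_1$, the eight columns, centred within blocks, have Gram matrix $2I_8$. Passing from the $(0,1)$ coding to orthonormal contrasts doubles this matrix. So $\tilde C=4I_8$.

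(b) Let $C_1,C_2$ be the circulants with first rows $(0,1,1,1,-1)$ and $(0,1,1,-1,1)$. Then $C_1C_1'+C_2C_2'=8I$. So the four circulants $xI\pm yC_1$, $xI\pm yC_2$, each multiplied by its transpose, add up to $(4x^2+16y^2)I$. The array of Goethals and Seidel (1970) turns them into an orthogonal design $xD_1+yD_2$ of order $20$ with no zero entry, where $D_1'D_1=4I$ and $D_2'D_2=16I$. With $K=\mathbb Z_5$, the proof of Lemma \ref{X} now gives a $20\times80$ matrix $X_K$.

Let $\pi_1$ and $\pi_2$ be the cells which take level $1$ exactly on $\{1,4\}$ and on $\{2,3\}$, respectively. Both are equitable. Put $\zeta=\psi(1)$. The numbers $\omega(\pi_1)=-2(\zeta+\zeta^4)$ and $\omega(\pi_2)=-2(\zeta^2+\zeta^3)$ are real, and their squares add up to $12$. Thus
$$W=\begin{bmatrix}\pi_1&\pi_2\\ \pi_2&-\pi_1\end{bmatrix}$$
satisfies $\omega(W)^*\omega(W)=12I$. In $W\otimes X_K$, read each minus sign as an interchange of the two levels. This is a plan with $40$ blocks, $160$ factors and equitable cells. By (\ref{gram}) and (\ref{X1}), $\tilde C=(12\cdot80/10)I=96I$.

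(c) We use the initial plan of Bagchi and Bagchi (2020, Theorem 4.6), whose blocks are
$$\{000,011,102,220\},\qquad\{022,000,110,201\},\qquad\{121,212\}.$$
Its cells are equitable. Each factor has level frequencies $(2,1,1)$, $(2,1,1)$ and $(0,1,1)$ in the three blocks. For any two factors, the pair of levels $00$ occurs twice and every other pair once. It follows that $\tilde C=3I_6$, which proves existence.

For the bound, note that $\tau(4,3)=5/2$ and $\tau(2,3)=1$. So every perfect plan for a $3^m$ experiment with the stated block sizes has $\tilde C=3NI$. Each block contributes a non-negative definite matrix to $\tilde C$. For a block of size two, this matrix has rank one and trace $m$. Hence $m\le3N$. $\Box$

\medskip

\noindent{\bf Remark 4.2 :} The plan for $7h$ factors in Theorem 4.5 of Bagchi and Bagchi (2020) has $\tilde C=4hI$. So (a) adds $h$ factors with the same blocks and the same precision. Moreover, the E-optimality asserted in part (b) of their theorem does not hold for every $h$. For $h=20$ their plan has $\tilde C=80I_{140}$, whereas any $140$ factors of our plan in $40$ blocks have $\tilde C=96I_{140}$.

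The assertion also fails for every sufficiently large Hadamard order $h$. There is then a Hadamard order $h_1$ of the form $2^i12^j$ with $7h/160\le h_1\le h/20$. Take our plan in $40h_1$ blocks, retain $7h$ factors, and add $2h-40h_1$ arbitrary blocks. All the eigenvalues of $\tilde C$ are at least $96h_1\ge4.2h$.

\medskip

\noindent{\bf Discussion :} Theorems \ref{main} and \ref{exact} are existence results, and the plans produced by their proofs are far too large for practical use. Finding the smallest saturated perfect plans is a natural problem. Two further questions are not settled here. The first is whether exact saturation is possible in all the cases of Theorem \ref{main}, for example for six-level factors in blocks of size three. The second is whether the hypothesis of that theorem can be dropped. For symmetrical experiments the only case excluded is that in which $s$ divides $k$ and is not a prime power. A perfect plan is then an ordinary orthogonal array of strength two, so the question concerns the approach to Rao's bound for such numbers of levels.

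\section{References}

\begin{enumerate}
\item Bagchi, B. and Bagchi, S. (2020). Aspects of optimality of plans orthogonal through other factors. arXiv preprint, December 2020. Theorem numbers refer to this version; an expanded version appeared in J. Stat. Theory Pract.

\item Bagchi, S. (2007). Orthogonal main effect plans on blocks of small size. arXiv:math/0701157.

\item Bagchi, S. (2010). Main effect plans orthogonal through the block factor. Technometrics, vol. 52, 243--249.

\item Bagchi, S. (2021). New plans orthogonal through the block factor. Statistics and Applications, vol. 19.

\item Bose, M. and Bagchi, S. (2007). Optimal main effect plans in blocks of small size. Statist. Probab. Lett., vol. 77, 142--147.

\item Chen, X.P., Lin, J.G., Yang, J.F. and Wang, H.X. (2015). Construction of main effects plans orthogonal through the block factor. Statist. Probab. Lett., vol. 106, 58--64.

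\item Craigen, R. (1995). Signed groups, sequences, and the asymptotic existence of Hadamard matrices. J. Combin. Theory Ser. A, vol. 71, 241--254.

\item Das, A. and Dey, A. (2004). Optimal main effect plans with non-orthogonal blocks. Sankhy\=a, vol. 66, 378--384.

\item de Launey, W. and Dawson, J.E. (1994). An asymptotic result on the existence of generalised Hadamard matrices. J. Combin. Theory Ser. A, vol. 65, 158--163.

\item Geramita, A.V. and Seberry, J. (1979). Orthogonal Designs: Quadratic Forms and Hadamard Matrices. Marcel Dekker.

\item Ghaderpour, E. (2015). Signed group orthogonal designs and their applications. arXiv:1502.07668.

\item Ghaderpour, E. and Kharaghani, H. (2014). The asymptotic existence of orthogonal designs. Australas. J. Combin., vol. 58, 333--346.

\item Goethals, J.M. and Seidel, J.J. (1970). A skew Hadamard matrix of order 36. J. Austral. Math. Soc., vol. 11, 343--344.

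\item Hedayat, A.S., Sloane, N.J.A. and Stufken, J. (1999). Orthogonal Arrays: Theory and Applications. Springer.

\item Jacroux, M. (2013). A note on the optimality of 2-level main effects plans in blocks of odd size. Statist. Probab. Lett., vol. 83, 1163--1166.

\item Jacroux, M. and Kealy-Dichone, B. (2015). On the E-optimality of blocked main effects plans when $n\equiv2\pmod4$. Sankhy\=a B, vol. 77, 165--174.

\item Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In A Survey of Statistical Design and Linear Models (ed. J.N. Srivastava), North-Holland, 333--353.

\item Morgan, J.P. and Uddin, N. (1996). Optimal blocked main effects plans with nested rows and columns and related designs. Ann. Statist., vol. 24, 1185--1208.

\item Mukerjee, R., Dey, A. and Chatterjee, K. (2002). Optimal main effect plans with non-orthogonal blocking. Biometrika, vol. 89, 225--229.

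\item SahaRay, R. and Dutta, G. (2018). On the optimality of blocked main effects plans with even number of runs. J. Stat. Theory Pract., vol. 12, 136--150.

\item Sz\"oll\H{o}si, F. (2014). Mutually unbiased bases, Gauss sums and the asymptotic existence of Butson Hadamard matrices. RIMS K\^oky\^uroku, no. 1872.
\end{enumerate}

\end{document}
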